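\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Direct Lyapunov Proof of Stability for a UAV and a UGV Cooperating to Manipulate an Object}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the scheme of Nguyen and Garone in which an Unmanned Aerial Vehicle (UAV) and a heavy Unmanned Ground Vehicle (UGV) regulate the pose of an object in a vertical plane. Their main result states that, without actuator limits and for suitably large attitude gains, the desired pose is asymptotically stable and attracts a specified set of initial conditions. This result is proved here by differentiating one explicit Lyapunov function for the UAV and the object, together with an energy function for the UGV. No Input-to-State Stability or Small Gain theorem is needed. The key step is to measure the attitude error from its steady lag and to weight it by the requested force. With actuator limits, the same computation gives local stability of the equilibria whose steady tangential force is strictly below the thrust limit.
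\end{abstract}

\section{Introduction}

A ground vehicle and a quadrotor attached to the two ends of a rigid object can share the control of its pose. In the scheme of Nguyen and Garone \cite{NG}, the UGV sets the position through a saturated Proportional-Derivative (PD) law, while the UAV sets the inclination through two nested loops. The main result on this scheme is \cite[Proposition 3]{NG}. It concerns the asymptotic stability of the closed loop when the attitude gains are large and the actuator limits are disregarded.

The existing analyses of this scheme are based on Input-to-State Stability (ISS). In \cite{NG}, the outer loop is shown to be ISS under a restriction on the attitude error, and its gain towards the rate of the attitude reference is estimated. The gain of the inner loop is then computed, and the Small Gain Theorem is applied to initial conditions that preserve the restriction. The UGV is handled by a result of \cite{MI}. Small gain arguments are also used for tethered UAVs \cite{NNG}, for a fully coupled model of the present system \cite{NCG}, and for a class of thrust vectoring systems \cite{NHH}.

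This paper replaces that chain by a single inequality, $\dot S\le -cS+C\ddot x^2$, for an explicit function $S$. The attitude error does not have to be confined to $(-\pi/2,\pi/2)$, no matrix inequality has to be solved, and the gain of the outer loop is never estimated. The only stability theorem invoked is LaSalle's, for the UGV. The model and the control law are those of \cite{NG}, and its whole set of initial conditions is recovered for every restriction angle below $\pi/2$.

Several ingredients are known. Adding a slow and a fast Lyapunov function, the latter centered at a quasi-steady state, is the composite method of singular perturbations \cite{SK}; see \cite{BGH} for a singular perturbation analysis of a UAV. A factor of the form $\sqrt{\text{constant}+\text{force}^2}$ is used in the thrust direction controller of \cite{PHMS}, whereas here it appears only in the analysis. Lyapunov functions that diverge at a boundary are studied in \cite{TGT}, and functions with an integral term are classical for saturated double integrators \cite{TB}. The concavity argument for the thrust and its splitting into tangential and radial parts come from \cite{NG}. The contribution is the function that combines these ingredients.

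The model and the controller are recalled first. The UGV is treated next. Then $S$ is built and the stability result is proved. The actuator limits are discussed last, and two derivative computations are given in the appendices.

\section{Notations}

The saturation at level $\lambda>0$ is $\sigma_\lambda(s):=\operatorname{sign}(s)\min(|s|,\lambda)$, and $|\cdot|$ is the Euclidean norm. The functions differentiated below are locally Lipschitz in time, and relations between their derivatives hold almost everywhere. The letters $c$ and $C$ denote positive constants that may change from one occurrence to the next. \emph{They never depend on the attitude gains or on the solution considered.}

\section{Problem Statement}

Let $x$ be the position of the UGV, $\alpha$ the inclination of the object, $\beta$ the attitude of the UAV, and $\theta:=\beta-\alpha$. The model \cite[Eq.~(5)]{NG}, in which the UGV is unaffected by the other bodies, is
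\begin{equation}\label{model}
\begin{cases}
m_c\ddot x=u_3\\
\mathcal I_0\ddot\alpha=u_1\sin\theta-Mg\cos\alpha+M\ddot x\sin\alpha\\
\mathcal I_u\ddot\beta=u_2,
\end{cases}
\end{equation}
with $m_c,M,\mathcal I_0,\mathcal I_u,g>0$. As in the stability analysis of \cite{NG}, the angles are treated as real variables and ground contact is not modeled. The actuator limits
\begin{equation}\label{limits}
0\le u_1\le U,\quad |u_2|\le T_{max},\quad |u_3|\le F_{max},
\end{equation}
with $U,T_{max},F_{max}>0$, are imposed only in Section~\ref{sec:sat}. Given references $\bar x,\bar\alpha\in\mathbb R$, define
\[
\tilde x:=x-\bar x,\qquad \tilde\alpha:=\alpha-\bar\alpha,\qquad z:=(\tilde\alpha,\dot\alpha).
\]

\section{Control Architecture}

In the controller of \cite{NG}, the requested tangential force $f$ and the desired relative attitude $\bar\theta$ are
\begin{align}
f&:=-p+Mg\cos\alpha,\qquad p:=k_p\tilde\alpha+k_d\dot\alpha,\label{force}\\
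\bar\theta&:=\sigma_{\pi/2}(\gamma\arctan(\epsilon f)),\quad
\gamma:=\frac{\pi}{2\arctan(\epsilon U)}.\label{map}
\end{align}
With the attitude error $\tilde\theta:=\theta-\bar\theta$, the inputs are
\begin{align}
u_1&=f/\sin\bar\theta,\label{u1}\\
u_2&=-k_{p,\beta}\tilde\theta-k_{d,\beta}\dot\beta,\label{u2}\\
u_3&=-\sigma_{\lambda_1}\big(k_{d,x}\dot x+\sigma_{\lambda_2}(k_{p,x}\tilde x)\big).\label{u3}
\end{align}
All the control parameters are positive. The thrust \eqref{u1} extends smoothly to $f=0$ with the value $1/(\gamma\epsilon)$, so the closed loop is locally Lipschitz. The equilibrium of interest has zero velocities and configuration $[\bar x,\bar\alpha,\bar\beta]^T$, where $\bar\beta-\bar\alpha$ is the value of $\bar\theta$ at $f=Mg\cos\bar\alpha$.

If $|f|\ge U$, then $\bar\theta=\pm\pi/2$ and $u_1=|f|$. On $[0,U]$, the function $f\mapsto\sin\bar\theta$ is concave and goes from $0$ to $1$, so $\sin\bar\theta\ge f/U$ and $u_1\le U$. By symmetry, for every $f$,
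\begin{equation}\label{thrust}
0<u_1\le\max(U,|f|),\qquad |u_1\cos\bar\theta|\le U.
\end{equation}

The attitude gains will be described by the time constants
\[
\tau:=\frac{k_{d,\beta}}{k_{p,\beta}},\qquad
\nu:=\frac{\mathcal I_u}{k_{d,\beta}},\qquad h:=\max(\tau,\nu).
\]
Suitably large gains are those for which $h$ is small. For instance, the tuning $k_{p,\beta}=\mathcal I_u\omega^2$, $k_{d,\beta}=2\mathcal I_u\omega$ of \cite[Appendix C]{NG} gives $h=2/\omega$.

\section{UGV Control}

The UGV evolves on its own and can be studied separately.

\begin{lemma}\label{ugv}
Under \eqref{u3}, the point $(\tilde x,\dot x)=0$ is globally asymptotically stable. Moreover, $|\ddot x|\le\lambda_1/m_c$, $\ddot x(t)\to0$ as $t\to\infty$, and $\sup_t|\ddot x(t)|\to0$ as $(\tilde x(0),\dot x(0))\to0$.
\end{lemma}
\begin{proof}
Let $q(s):=\sigma_{\lambda_2}(k_{p,x}s)$. The energy
\[
E:=\tfrac12m_c\dot x^2+\int_0^{\tilde x}\sigma_{\lambda_1}(q(s))\,ds
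\]
is positive definite and radially unbounded. Since $\sigma_{\lambda_1}$ is nondecreasing, $\dot E=-\dot xB\le0$, where
\[
B:=\sigma_{\lambda_1}(k_{d,x}\dot x+q(\tilde x))-\sigma_{\lambda_1}(q(\tilde x)).
\]
By LaSalle's invariance principle \cite[Section 4.2]{Kh}, it suffices to show that any bounded solution defined on $\mathbb R$ with $\dot E\equiv0$ is zero. Along such a solution $B\equiv0$, hence $m_c\ddot x=-\sigma_{\lambda_1}(q(\tilde x))$. Then $\tilde x$ vanishes at some instant, because a bounded function on $\mathbb R$ cannot be strictly convex or strictly concave. At that instant $B=0$ gives $\dot x=0$, so the solution is zero. The claims on $\ddot x$ follow from \eqref{u3}.
\end{proof}

\section{UAV Control}

If $\dot\alpha$ and $\bar\theta$ were constant, the law \eqref{u2} would settle at $\dot\beta=\dot\alpha$ with the lag $\tilde\theta=-\tau\dot\alpha$. This suggests the variables
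\[
y_1:=\tilde\theta+\tau\dot\alpha,\qquad y_2:=\tilde\theta+\tau\dot\beta.
\]
The lag is kept in the nominal dynamics of the object, and $y_1$ is treated as the perturbation.

\subsection{Inclination Dynamics}

Define the force error $\Delta$ by
\begin{equation}\label{outer}
\mathcal I_0\ddot\alpha=-p\cos(\tau\dot\alpha)+\Delta
\end{equation}
and, for $\tau|\dot\alpha|<\pi/2$, let
\[
V:=\tfrac12p^2+\tfrac12k_p^2\tilde\alpha^2
+2k_p\mathcal I_0\int_0^{\dot\alpha}\frac{s\,ds}{\cos(\tau s)}.
\]

\begin{lemma}\label{lemV}
Along the closed loop, while $\tau|\dot\alpha|<\pi/2$,
\begin{align}
|\Delta|&\le u_1|y_1|+(U+Mg)\tau|\dot\alpha|+M|\ddot x|,\label{Delta}\\
\dot V&=-\frac{k_d}{\mathcal I_0}p^2\cos(\tau\dot\alpha)-k_pk_d\dot\alpha^2\nonumber\\
&\quad+\Big(\frac{k_dp}{\mathcal I_0}+\frac{2k_p\dot\alpha}{\cos(\tau\dot\alpha)}\Big)\Delta.\label{dV}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{appV}.
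\end{proof}

\subsection{Attitude Dynamics}

The deviation from the steady lag is measured by
\[
Q:=y_1^2+y_2^2+2\tau\nu\dot\theta^2.
\]

\begin{lemma}\label{lemQ}
Along the closed loop,
\begin{equation}\label{dQ}
\dot Q\le-\frac{Q}{2h}+4\sqrt Q\,\big(|\dot{\bar\theta}|+h|\ddot\alpha|\big).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{appQ}.
\end{proof}

\subsection{Stability of the Overall System}

In \eqref{Delta}, the error $y_1$ is multiplied by the thrust. It is therefore natural to weight $\sqrt Q$ by an upper bound on the thrust. Such a weight costs little in \eqref{dQ}, since $\dot{\bar\theta}$ vanishes when the thrust exceeds $U$.

\begin{proposition}\label{main}
Consider \eqref{model} controlled by \eqref{force}--\eqref{u3}, without the limits \eqref{limits}. Fix the references and all parameters except $k_{p,\beta}$ and $k_{d,\beta}$. For any $\vartheta\in(0,\pi/2)$ and $R>0$, there exists $h_0>0$ with the following property. If $h\le h_0$, the equilibrium $[\bar x,\bar\alpha,\bar\beta]^T$ is asymptotically stable and attracts every solution with
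\begin{equation}\label{ic}
\tau|\dot\alpha(0)|\le\vartheta,\quad
|\tilde\theta(0)|+h|z(0)|+h|\dot\beta(0)|\le R,
\end{equation}
whatever the initial state of the UGV.
\end{proposition}
\begin{proof}
Let $K:=h^{-1/3}$, with $h$ so small that $K\ge\max(1,U)$. Define
\[
\rho:=\sqrt{K^2+f^2},\qquad w:=\rho\sqrt Q,\qquad S:=V+w^2.
\]
On the strip $\tau|\dot\alpha|<\pi/2$, $S$ is a continuous nonnegative function of $(\alpha,\dot\alpha,\beta,\dot\beta)$ that vanishes only at the equilibrium.

\emph{1) A sublevel set.} By \eqref{force}, $h\rho\le C(1+h|z|)$. Under \eqref{ic}, $V(0)\le C/h^2$ and $Q(0)\le4R^2$. Hence $S(0)<\ell/h^2$, where $\ell$ depends only on $\vartheta$, $R$, and the fixed data. Let $\Omega$ be the part of the strip where $S\le\ell/h^2$. On $\Omega$,
\[
2k_p\mathcal I_0\int_0^{\tau|\dot\alpha|}\frac{s\,ds}{\cos s}\le\tau^2V\le\ell.
\]
The integral diverges at $\pi/2$, so $\cos(\tau\dot\alpha)\ge c$. It follows that $\Omega$ is compact and that, on $\Omega$,
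\begin{equation}\label{size}
c|z|^2\le V\le C|z|^2,\qquad |z|+w+\rho\le C/h.
\end{equation}

\emph{2) The derivative of $S$ on $\Omega$.} By \eqref{thrust}, $u_1\le\rho$, so \eqref{Delta} gives
\begin{equation}\label{Delta2}
|\Delta|\le w+C(h|z|+|\ddot x|).
\end{equation}
Inserting this in \eqref{dV} yields
\begin{equation}\label{dV2}
\dot V\le-c|z|^2+C|z|\,(w+h|z|+|\ddot x|).
\end{equation}
Since $\dot f=-(k_p+Mg\sin\alpha)\dot\alpha-k_d\ddot\alpha$ and $|\ddot x|\le\lambda_1/m_c$, Eqs. \eqref{outer}, \eqref{size}, and \eqref{Delta2} also give
\[
|\ddot\alpha|+|\dot f|\le C(|z|+w+|\ddot x|)\le C/h.
\]
By \eqref{map}, $|\dot{\bar\theta}|\le\gamma\epsilon|\dot f|$, and $\dot{\bar\theta}=0$ when $|f|>U$. Thus $\rho|\dot{\bar\theta}|\le CK|\dot f|$. Using \eqref{dQ}, $2K|f|\le\rho^2$, and $h\rho\le C$,
\begin{align}
\frac{d}{dt}w^2&=2f\dot fQ+\rho^2\dot Q\nonumber\\
&\le\Big(\frac{|\dot f|}{K}-\frac1{2h}\Big)w^2
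+4w\big(\rho|\dot{\bar\theta}|+h\rho|\ddot\alpha|\big)\nonumber\\
&\le\Big(\frac CK-\frac12\Big)\frac{w^2}{h}+CKw\,(|z|+w+|\ddot x|).\label{dW}
\end{align}
Add \eqref{dV2} and \eqref{dW}, and apply Young's inequality to the three cross products. The result is
\[
\dot S\le-\Big(\frac c2-Ch\Big)|z|^2
-\Big(\frac12-\frac CK-ChK^2\Big)\frac{w^2}{h}+C\ddot x^2.
\]
Now $1/K=hK^2=h^{1/3}$. In view of \eqref{size}, for all sufficiently small $h$,
\begin{equation}\label{dS}
\dot S\le-cS+C\ddot x^2\qquad\text{on }\Omega.
\end{equation}

\emph{3) Conclusion.} As long as the solution remains in $\Omega$, integration of \eqref{dS} gives
\begin{align}
S(t)&\le e^{-ct}S(0)+C\int_0^te^{-c(t-s)}\ddot x(s)^2\,ds\label{int}\\
&\le\max\Big(S(0),\ \frac Cc\sup_s\ddot x(s)^2\Big).\label{max}
\end{align}
Since $|\ddot x|\le\lambda_1/m_c$, this bound is strictly below $\ell/h^2$ for small $h$. The solution therefore never reaches the boundary of $\Omega$ and exists for all $t\ge0$. With Lemma~\ref{ugv}, \eqref{max} proves stability and \eqref{int} proves $S(t)\to0$.
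\end{proof}

It remains to compare \eqref{ic} with the condition of \cite[Proposition 3]{NG}, which reads
\begin{equation}\label{icNG}
|(\theta(0),\dot\theta(0))|+\gamma_{in}|(\alpha(0),\dot\alpha(0))|
<(1-\gamma_{in}\gamma_{out})\,\vartheta.
\end{equation}
Here $\vartheta$ is the restriction angle, written $|\tilde\theta_{max}|$ in \cite{NG}, and $\gamma_{out}$ is the gain of the outer loop. The gain $\gamma_{in}$ is the $L^1$ norm of the impulse response of the inner loop, from the reference rate $\dot\alpha+\dot{\bar\theta}$ to $\tilde\theta$.

\begin{corollary}[Proposition 3 of \cite{NG}]\label{corNG}
In the setting of Proposition~\ref{main}, let $\vartheta\in(0,\pi/2)$. If $h$ is small enough, and in particular if $\gamma_{in}$ is small enough, the equilibrium is asymptotically stable and attracts every solution satisfying \eqref{icNG}, for any value of $\gamma_{out}\ge0$.
\end{corollary}
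\begin{proof}
The transfer function of the inner loop is
\[
H(s)=-\frac{\tau(\nu s+1)}{\tau\nu s^2+\tau s+1},
\]
and $\gamma_{in}$ bounds $|H|$ on the imaginary axis. Since $|H(0)|=\tau$ and $|H(i/\sqrt{\tau\nu})|\ge\nu$, it follows that $h\le\gamma_{in}$. For $h\le1$, \eqref{icNG} then implies $\tau|\dot\alpha(0)|<\vartheta$, $|\tilde\theta(0)|\le\pi$, $h|z(0)|\le\pi/2+|\bar\alpha|$, and $h|\dot\beta(0)|\le\pi/2$. Proposition~\ref{main} applies with $R=2\pi+|\bar\alpha|$.
\end{proof}

\begin{remark}
The same bounds hold if \eqref{icNG} is read in the error states $(\tilde\theta,\dot\beta)$ and $z$ of the two loops. Note also that $\gamma_{in}$ is used as defined. For the tuning of \cite[Appendix C]{NG} it equals $\int_0^\infty(1+\omega t)e^{-\omega t}dt=2/\omega$, which is misprinted there as $1/\omega$.
\end{remark}

\section{Presence of Actuator Saturations}\label{sec:sat}

This section is not needed for the results above. It shows that the same function handles, locally, the limits \eqref{limits} and the alternative thrust law of \cite{NG},
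\begin{equation}\label{u1new}
u_1=\max\big(0,\sigma_U(f/\sin\theta)\big).
\end{equation}
The value of \eqref{u1new} at $\sin\theta=0$ does not affect \eqref{model}.

\begin{corollary}
Let $Mg|\cos\bar\alpha|<U$, and let the inputs be saturated according to \eqref{limits}. For $h$ small enough, the equilibrium is locally asymptotically stable with either thrust law, \eqref{u1} or \eqref{u1new}.
\end{corollary}
\begin{proof}
Near the equilibrium, $|f|<U$ and $u_2,u_3$ are small. By \eqref{thrust}, the inputs then satisfy \eqref{limits}, which settles the case of \eqref{u1}.

Under \eqref{u1new}, $u_1\sin\theta$ is the point between $0$ and $U\sin\theta$ closest to $f$, and is locally Lipschitz in the state. Comparison with the thrust \eqref{u1}, which lies in $[0,U]$, gives $|u_1\sin\theta-f|\le U|\tilde\theta|\le w+Uh|z|$. Moreover,
\[
\Delta=(u_1\sin\theta-f)-p\,(1-\cos(\tau\dot\alpha))+M\ddot x\sin\alpha
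\]
and $|p|\le U+Mg$, so \eqref{Delta2} holds near the equilibrium. The derivation of \eqref{dS} uses the thrust law only through \eqref{Delta2}. Solutions starting close enough therefore stay in this neighborhood by \eqref{max} and Lemma~\ref{ugv}, and converge by \eqref{int}.
\end{proof}

The region \eqref{icNG} is not claimed under \eqref{limits}. Indeed, with the UGV at rest at $\bar x$, an object released at rest with $0<\alpha<\pi/2$ and $Mg\cos\alpha>U$ falls to $\alpha=0$ for any gains.

\section{Conclusions}

The main stability result of \cite{NG}, for a heavy UGV, large attitude gains, and no actuator limits, has been derived from one Lyapunov inequality and an energy argument. Centering the attitude error at its lag allows every restriction angle below $\pi/2$, and weighting it by the requested force makes the coupling terms quadratic. The threshold $h_0$ has not been optimized, and the fully coupled model of \cite{NCG} is not covered. Both are natural subjects for future work.

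\appendices

\section{Proof of Lemma \ref{lemV}}\label{appV}

Since $\theta-y_1=\bar\theta-\tau\dot\alpha$ and $u_1\sin\bar\theta=f$,
\[
u_1\sin(\theta-y_1)=f\cos(\tau\dot\alpha)-u_1\cos\bar\theta\sin(\tau\dot\alpha).
\]
Together with \eqref{model} and $f+p=Mg\cos\alpha$, this gives
\begin{align*}
\Delta={}&u_1\big[\sin\theta-\sin(\theta-y_1)\big]-u_1\cos\bar\theta\sin(\tau\dot\alpha)\\
&-Mg\cos\alpha\,(1-\cos(\tau\dot\alpha))+M\ddot x\sin\alpha.
\end{align*}
Sine and cosine are $1$-Lipschitz, so \eqref{Delta} follows from \eqref{thrust}. Next,
\[
\dot V=k_p\dot\alpha\,(p+k_p\tilde\alpha)
+\Big(\frac{k_dp}{\mathcal I_0}+\frac{2k_p\dot\alpha}{\cos(\tau\dot\alpha)}\Big)\mathcal I_0\ddot\alpha.
\]
Substituting \eqref{outer} and using $k_p\tilde\alpha-p=-k_d\dot\alpha$ yields \eqref{dV}.

\section{Proof of Lemma \ref{lemQ}}\label{appQ}

Under \eqref{u2}, the attitude obeys $\tau\nu\ddot\beta=-y_2$. Therefore
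\begin{gather*}
\dot y_1=\dot\theta-\dot{\bar\theta}+\tau\ddot\alpha,\qquad
\dot y_2=\dot\theta-\dot{\bar\theta}-y_2/\nu,\\
\tau\nu\ddot\theta=-y_2-\tau\nu\ddot\alpha.
\end{gather*}
Using $y_2-y_1=\tau\dot\theta$,
\[
\tfrac12\dot Q=-\Big(\tau\dot\theta^2+\frac{y_2^2}{\nu}\Big)
-(y_1+y_2)\dot{\bar\theta}+(\tau y_1-2\tau\nu\dot\theta)\ddot\alpha.
\]
For the first term, $y_1^2\le2y_2^2+2\tau^2\dot\theta^2$ gives
\[
Q\le3y_2^2+2(\tau+\nu)\tau\dot\theta^2\le4h\Big(\tau\dot\theta^2+\frac{y_2^2}{\nu}\Big).
\]
For the other two, the Cauchy--Schwarz inequality gives $|y_1+y_2|\le2\sqrt Q$ and
\[
|\tau y_1-2\tau\nu\dot\theta|\le\sqrt{(\tau^2+2\tau\nu)Q}\le2h\sqrt Q.
\]
This proves \eqref{dQ}.

\end{document}
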